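\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\title{A Square-Root Law for AdaBelief:\\ Belief in Observed Gradients Gives a Quadratic Speedup over Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam normalizes its momentum by the size of the gradient, while AdaBelief normalizes it by the error in predicting the gradient. The second rule was designed to use curvature and to be faster on typical losses, but its known convergence rates are no better than those of Adam. We determine, up to constant factors, the running time of unmodified AdaBelief on every smooth $\mu$-strongly convex loss. With learning rate $\alpha$, it moves from distance $R$ to distance $r$ from the minimizer in an expected number of steps of order
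\[
\sqrt{R/\alpha}+\frac{\nu}{\mu\alpha}\log\frac Rr ,
\]
where $\nu$ measures the gradient noise and the stabilizer, and $r\gtrsim\alpha+\nu/\mu$. Adam needs $\Omega(R/\alpha)$ steps on each of these losses. When $\nu=0$, the classical condition $\sum_t\alpha_t=\infty$ on a decaying schedule is replaced by $\sum_t\sqrt{\alpha_t}=\infty$, which is necessary and sufficient. AdaBelief then attains distance $O(t^{-2})$ with a schedule that works from every starting point, whereas no such schedule guarantees $O(t^{-1-\delta})$ for Adam. We also prove a speedup on all smooth non-convex losses under small, non-degenerate noise. Finally, under a sign condition, we identify the small-learning-rate limit of AdaBelief: its velocity solves a matrix scaling problem for the full Hessian.
\end{abstract}

\section{Introduction}

Adaptive gradient methods fall into two groups according to their denominator. Uncentered methods, such as Adam \cite{adam}, average the squared gradient. Centered methods, such as the version of RMSProp in \cite{graves} and AdaBelief \cite{adabelief}, estimate its variation around a running mean. AdaBelief treats the momentum as a prediction of the gradient and moves quickly when the prediction is accurate.

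Zhuang et al.\ \cite{adabelief} argued that this rule gives the optimizer access to curvature, and that it should therefore beat Adam on general losses and not only on constructed examples. Their theorems do not show such an advantage. They assume a non-decreasing denominator with a positive lower bound, and recover the rates of Adam-type methods. Later analyses keep a positive lower bound \cite{acprop,ij}, or compare centered and uncentered methods under the hypothesis that the denominator has settled at the noise level \cite{acprop,mvn}. These hypotheses leave out the feedback that distinguishes AdaBelief: a step changes the gradient, and this change determines the following steps.

We analyze this feedback and show that it replaces the learning rate $\alpha$ by $\sqrt\alpha$ in the speed of the optimizer, while the error level remains $O(\alpha)$. The main results are as follows.
\begin{itemize}
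\item We give matching upper and lower bounds on the running time of AdaBelief on each smooth strongly convex loss, and on over-parameterized linear models. The bounds cover noisy gradients, bias correction and a zero stabilizer, and need no relation between $\beta_1$ and $\beta_2$. When noise and stabilizer are small, the time is the square root of the time required by Adam.
\item For exact gradients, we characterize the decaying schedules that converge from every start. We show that Adam cannot close the gap by using a different constant learning rate, or any other schedule that converges from every start.
\item On every smooth non-convex loss with noise level $\nu\gtrsim\alpha$, AdaBelief reaches a fixed gradient tolerance above the noise in $O(\nu/\alpha+\alpha^{-2/3})$ steps, against $\Omega(1/\alpha)$ for Adam.
\item We derive a limiting flow that shows how curvature enters, including the off-diagonal entries of the Hessian.
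\end{itemize}

\section{Methods}

\subsection{Details of the optimizers}

\paragraph{Notations} Operations on vectors are element-wise, $\|\cdot\|$ is the Euclidean norm, and $0/0=0$.
\begin{itemize}
\item $f:\R^d\to\R$ is the loss. It is $L$-smooth if $\nabla f$ is $L$-Lipschitz. If it is also $\mu$-strongly convex, $\kappa=L/\mu$.
\item $\theta_1$ is a deterministic starting point, and $g_t=\nabla f(\theta_t)+\zeta_t$ is the observed gradient.
\item $D_t$ is the distance from $\theta_t$ to the set of minimizers, $R=D_1$, and $\tau_r=\min\{t:D_t\le r\}$.
\item $\alpha_t>0$ is the learning rate, $\beta_1,\beta_2\in(0,1)$, and $\gamma=\beta_1/(1-\beta_1)$.
\end{itemize}
Starting from $m_0=s_0=0$, AdaBelief performs
\begin{equation}\label{eq:alg}
\begin{gathered}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad
s_t=\beta_2s_{t-1}+(1-\beta_2)(g_t-m_t)^2+\epsilon,\\
\theta_{t+1}=\theta_t-\alpha_t\,\frac{m_t/(1-\beta_1^t)}{\sqrt{s_t/(1-\beta_2^t)}+\epsilon'} .
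\end{gathered}
\end{equation}
With $\epsilon'=\epsilon$ this is the unconstrained form of Algorithm~2 in \cite{adabelief}. We allow any $\epsilon,\epsilon'\ge0$.

\paragraph{Gradient noise} Throughout, we assume that there are $\sigma\ge0$, $a>0$ and $p\in(0,\beta_2)$ such that, conditionally on $g_1,\dots,g_{t-1}$:
\begin{itemize}
\item $\E\|\zeta_t\|^2\le\sigma^2$;
\item each coordinate of $\zeta_t$ lies in any given open interval of length $2a\sigma$ with probability at most $p$.
\end{itemize}
The second condition says that the noise is really present at the scale $\sigma$. Exact gradients satisfy both conditions with $\sigma=0$. Noise with law $\mathcal N(0,\sigma^2I/d)$, or with coordinates $\pm\sigma/\sqrt d$ given by fair signs, satisfies them with $a=1/(2\sqrt d)$ and $p=1/2$ when $\beta_2>1/2$. The noise need not be unbiased or independent across steps. Noise and stabilizers enter the results through
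\[
\nu=\sigma+\sqrt\epsilon+\epsilon' .
\]
The positive constants $c,C$ may change between occurrences. They depend only on $d,\beta_1,\beta_2,a,p$ and, for strongly convex losses, on $\kappa$.

\paragraph{Comparison with Adam} Adam replaces $s_t$ in \eqref{eq:alg} by $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$. Whenever we discuss Adam we assume $\beta_1^2<\beta_2$, which holds for the default values. The Cauchy--Schwarz inequality gives the standard bound $m_t^2\le(1-\beta_1)^2v_t/[(1-\beta_2)(1-\beta_1^2/\beta_2)]$. Hence, for all gradients and stabilizers,
\begin{equation}\label{eq:adam}
\|\theta_{t+1}-\theta_t\|\le C\alpha_t\qquad\text{(Adam)}.
\end{equation}
With a constant learning rate, Adam needs at least $cR/\alpha$ steps to halve its distance to the minimizers.

\subsection{Intuitive explanation for the square root}

This subsection is heuristic, and no proof relies on it.

\paragraph{The step is a geometric mean} Suppose that $d=1$, gradients are exact, and the iterate moves steadily by $\Delta$ per step. The momentum lags by $\gamma$ steps, so $\sqrt{s_t}\approx\gamma f''|\Delta|$. The update becomes $|\Delta|\approx\alpha|f'|/(\gamma f''|\Delta|)$, that is,
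\[
|\Delta|\approx\gamma^{-1/2}\sqrt{\alpha\cdot|f'|/f''}.
\]
Up to the factor $\gamma^{-1/2}$, this is the geometric mean of a sign step and a Newton step. The learning rate acts like the error tolerance of an adaptive Euler solver, for which a square-root law is classical \cite{hnw}.

\paragraph{Cancellation is the obstacle in higher dimensions} A partial derivative can remain constant while the iterate moves. The corresponding denominator then decays geometrically, and its step grows geometrically. We show that this cannot continue. By strong convexity, each large step is felt by at least one coordinate that carries it, and that coordinate is slowed down at once. A suitable weighting of the ordered coordinates turns this fact into a contraction. The resulting speed limit prevents overshooting. It also keeps the denominator small, which yields the speedup.

\subsection{Convergence analysis in convex and non-convex optimization}

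All proofs are in the appendix.

\begin{theorem}[Running time in convex optimization]\label{thm:time}
Let $f$ be $L$-smooth and $\mu$-strongly convex, and run AdaBelief with $\alpha_t=\alpha$. If $C(\alpha+\nu/\mu)\le r\le R/2$, then
\[
c\Big(\sqrt{R/\alpha}+\frac{\nu}{\mu\alpha}\log\frac Rr\Big)\ \le\ \E\tau_r\ \le\ C\Big(\sqrt{R/\alpha}+\frac{\nu}{\mu\alpha}\log\frac Rr\Big).
\]
Moreover, for every start, $\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E D_t\le C(\alpha+\nu/\mu)$.
\end{theorem}

Both bounds hold for each individual loss. By \eqref{eq:adam}, the ratio of the expected running times of AdaBelief and Adam is at most $C\big(\sqrt{\alpha/R}+\frac{\nu}{\mu R}\log\frac{\mu R}{\nu}\big)$. This ratio is always bounded, and it tends to zero when $\alpha/R$ and $\nu/(\mu R)$ do.

\begin{theorem}[Decaying learning rates]\label{thm:sched}
Let $f$ be as above, let $\nu=0$, and let $\alpha_t$ be non-increasing. Put $S_t=\sum_{k<t}\sqrt{\alpha_k}$.
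\begin{enumerate}
\item[(a)] If $\alpha_1\le R$ and $S_t\le c\sqrt R$, then $D_t\ge R/2$.
\item[(b)] If $\alpha_t\to0$, then $D_t\to0$ from every start if and only if $\sum_t\sqrt{\alpha_t}=\infty$.
\item[(c)] If $\alpha_t=\alpha t^{-\eta}$ with $0\le\eta\le2$, then $D_t\le C\alpha_t$ whenever $S_t\ge C\sqrt{R+\alpha}$.
\end{enumerate}
\end{theorem}

In particular, AdaBelief converges from arbitrarily distant points with summable learning rates such as $t^{-2}$.

\begin{corollary}[Over-parameterized linear models]\label{cor:linear}
Theorems~\ref{thm:time} and~\ref{thm:sched} also hold for $f(\theta)=\phi(A\theta)$, where $\phi$ is smooth and strongly convex and $A\ne0$ is any matrix, provided the observed gradients lie in the row space of $A$. Here $\mu>0$ is a number depending only on $\phi$ and $A$.
\end{corollary}

Adam could move faster with a larger learning rate, but it would lose accuracy. To make this precise, fix $d\ge2$ and $0<\mu<L$. For a given optimizer and schedule, let $\mathcal E_t(R)$ be the supremum of $D_t$ over all $L$-smooth $\mu$-strongly convex losses and all starts with $D_1\le R$. Call the schedule \emph{global} if $D_t\to0$ for every such loss and every start.

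\begin{theorem}[Separation over schedules]\label{thm:sep}
Let $\nu=0$ and $R>0$. For both optimizers and every schedule, $\mathcal E_{t+1}(R)\ge(1-\beta_1)\alpha_t$. Consequently:
\begin{enumerate}
\item[(a)] Let $r\le R/2$. With any constant learning rate, Adam needs $t\ge cR/r$ to have $\mathcal E_t(R)\le r$. With a suitable constant learning rate, AdaBelief has $\mathcal E_t(R)\le r$ for all $t\ge C\sqrt{R/r}$.
\item[(b)] Every global schedule for Adam has $\sum_t\mathcal E_t(R)=\infty$.
\item[(c)] The schedule $\alpha_t=t^{-2}$ is global for AdaBelief and gives $\mathcal E_t(R)=O(t^{-2})$ as $t\to\infty$. Every non-increasing global schedule for AdaBelief has $\sum_t\sqrt{\mathcal E_t(R)}=\infty$.
\end{enumerate}
\end{theorem}

Thus the exponent $2$ is optimal for AdaBelief among non-increasing global schedules, while Adam cannot exceed the exponent $1$. Without convexity, a small amount of noise is enough to control the steps.

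\begin{theorem}[Speedup in non-convex stochastic optimization]\label{thm:nonconvex}
Let $f$ be $L$-smooth and bounded below. Run AdaBelief with $\alpha_t=\alpha$, where $L\alpha\le c\nu$, and put $G=(f(\theta_1)-\inf f)/(\alpha T)$. Then
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\theta_t)\|\le C\Big(\nu+\sqrt{\nu G}+(L\alpha)^{1/4}G^{3/4}\Big).
\]
\end{theorem}

The stabilizers may be zero here. Fix $f$, $\theta_1$ and a tolerance in $(0,\|\nabla f(\theta_1)\|)$. For small $\nu$, the right side falls below the tolerance at some $T=O(\nu/\alpha+\alpha^{-2/3})$. By \eqref{eq:adam} and smoothness, Adam needs $\Omega(1/\alpha)$ steps before any of its iterates meets the tolerance.

\subsection{How AdaBelief uses curvature}

Under a sign condition we can determine the limiting trajectory itself. Convexity is not required.

\begin{theorem}[Limiting flow]\label{thm:flow}
Let $f\in C^3$, $\nu=0$, $\beta_1^2<\beta_2$ and $\alpha_t=\alpha$. Let $\Omega\ni\theta_1$ be a connected open set on which
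\[
\partial_if\neq0,\qquad \partial_{ii}f>0,\qquad \partial_if\;\partial_jf\;\partial_{ij}f\ge0\qquad\text{for all }i,j.
\]
For each $\theta\in\Omega$, exactly one vector $w=w(\theta)$ has the same signs as $\nabla f(\theta)$ and satisfies
\begin{equation}\label{eq:scaling}
\gamma\,w_i\,\big(\nabla^2f(\theta)\,w\big)_i=|\partial_if(\theta)|,\qquad i=1,\dots,d.
\end{equation}
If $\vartheta:[0,T_0]\to\Omega$ solves $\dot\vartheta=-w(\vartheta)$ with $\vartheta(0)=\theta_1$, then as $\alpha\to0$,
\[
\max_{1\le t\le T_0/\sqrt\alpha}\big\|\theta_t-\vartheta(t\sqrt\alpha)\big\|=O\big(\sqrt\alpha\,\log(1/\alpha)\big).
\]
The implied constant may depend on $f$, $\vartheta$, $\beta_1$ and $\beta_2$.
\end{theorem}

Equation \eqref{eq:scaling} prescribes the row sums of $\operatorname{diag}(w)\,\nabla^2f\,\operatorname{diag}(w)$. This is the symmetric matrix scaling problem \cite{sinkhorn,mo}. AdaBelief solves it along its path while storing only two extra vectors. The corresponding limit of Adam is sign descent \cite{mwe}, which does not involve the Hessian.

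\section{Examples}

The following are consequences of the theorems. We report no numerical experiments.

\paragraph{Quadratics and least squares} For $f(\theta)=\frac h2\theta^2$ with $h>0$ and $\theta_1=R$, the flow is $\vartheta(\xi)=(\sqrt R-\xi/(2\sqrt\gamma))^2$. For the default $\beta_1=0.9$, $\beta_2=0.999$ and fixed $r\in(0,R)$, we get $\tau_r=(6+o(1))(\sqrt R-\sqrt r)/\sqrt\alpha$. Theorem~\ref{thm:flow} also applies to least squares with positive features and labels, started at zero, until a partial derivative first vanishes along the flow.

\paragraph{Learning rate schedules} Table~\ref{tab} compares the optimizers under common schedules. For $\alpha/\sqrt t$, the schedule analyzed in \cite{adabelief}, the gap is cubic. For $\alpha/t$ it is exponential.

\begin{table}[h]
\centering
\caption{Steps needed to halve the distance on any smooth strongly convex loss, for $\nu=0$ and large $n=R/\alpha$. The entries follow from \eqref{eq:adam} and Theorem~\ref{thm:sched}.}\label{tab}
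\medskip
\begin{tabular}{c|cccc}
\hline
$\alpha_t$ & $\alpha$ & $\alpha/\sqrt t$ & $\alpha/t$ & $\alpha/t^2$\\ \hline
Adam & $\Omega(n)$ & $\Omega(n^2)$ & $e^{\Omega(n)}$ & never\\
AdaBelief & $\Theta(n^{1/2})$ & $\Theta(n^{2/3})$ & $\Theta(n)$ & $e^{\Theta(\sqrt n)}$\\ \hline
\end{tabular}
\end{table}

\paragraph{Batch size} Model a batch of size $B$ by isotropic Gaussian noise with $\sigma^2=\sigma_1^2/B$, and let $\epsilon=\epsilon'=0$. Once $B\ge C\sigma_1^2/(\mu R)^2$, the halving time of AdaBelief decreases like $B^{-1/2}$. It continues to do so up to $B\asymp\sigma_1^2/(\mu^2\alpha R)$. The lower bound for Adam holds at every batch size.

\paragraph{Remarks} The results compare two normalizations. They do not improve on gradient descent tuned to $L$, and they do not rule out fast Adam schedules tuned to $R$ and $\kappa$. The advantage concerns the phase in which the gradient exceeds $\nu$.

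The constants are not optimized. If $p=1/2$ and $1-\beta_2\le1/(16\kappa^2)$, those in Theorems~\ref{thm:time} and~\ref{thm:sched} are polynomial in $d$, $\kappa$, $1/a$, $1/\beta_1$, $1/(1-\beta_1)$ and $1/(1-\beta_2)$. For general $\beta_2$ our proof can lose a factor exponential in $d$. We do not address generalization or adversarial training.

\section{Related works}

The closest comparisons of centered and uncentered methods are \cite{acprop} and \cite{mvn}. Zhuang et al.\ \cite{acprop} observe that $s_t$ mixes noise with changes in the true gradient. Assuming stationary gradients, they estimate that centering gains a constant factor governed by the signal-to-noise ratio. Patitucci and Mokhtari \cite{mvn} obtain a dimension-dependent separation between two variants of these optimizers, assuming that $s_t$ stays close to the noise variance. Such approximations correspond to the term $\nu/\alpha$ in Theorem~\ref{thm:time}. To our knowledge, the term $\sqrt{R/\alpha}$ and the flow \eqref{eq:scaling} are new.

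Ibragimov and Jentzen \cite{ij} prove convergence of bounded AdaBelief trajectories on Kurdyka--\L{}ojasiewicz losses, with positive stabilizers and learning rates of order $t^{-\eta}$, $3/4<\eta\le1$. Parshakova, Gower and Orenstein \cite{pgo} derive the case $\beta_1=\beta_2$ from a statistical model of the gradient, and report language-model losses close to those of Adam.

Gradient differences also determine the steps of the methods in \cite{mm,rjs,bsp}. In particular, \cite{bsp} separates a method based on cumulative differences from AdaGrad on composite problems, where the gradient of the smooth part need not vanish at the solution. Cohen et al.\ \cite{central} describe how RMSProp responds to the Hessian through oscillations at the edge of stability. Theorem~\ref{thm:flow} concerns a different regime, in which the iterates do not oscillate. Its proof uses the classical non-expansiveness of scaling maps in logarithmic coordinates. Corollary~\ref{cor:linear} uses a theorem of Stewart \cite{stewart} and Todd \cite{todd}.

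\section{Conclusion}

On every smooth strongly convex loss, centering the second moment changes the running time from $\Omega(R/\alpha)$ to $\Theta(\sqrt{R/\alpha})$, plus a term that accounts for noise and the stabilizer. In this setting, the general advantage over Adam anticipated in \cite{adabelief} holds, and curvature is its cause. It remains open to describe the limiting motion without the sign condition, and to find the best dependence on the dimension and the condition number.

\section*{Broader Impact}
This work is a mathematical analysis of an existing optimizer. It may inform the choice of learning rates and batch sizes.

\begin{thebibliography}{99}
\bibitem{adam} D.~Kingma and J.~Ba. Adam: A method for stochastic optimization. ICLR, 2015.
\bibitem{graves} A.~Graves. Generating sequences with recurrent neural networks. arXiv:1308.0850, 2013.
\bibitem{adabelief} J.~Zhuang, T.~Tang, Y.~Ding, S.~Tatikonda, N.~Dvornek, X.~Papademetris and J.~Duncan. AdaBelief optimizer: Adapting stepsizes by the belief in observed gradients. NeurIPS, 2020.
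\bibitem{acprop} J.~Zhuang, Y.~Ding, T.~Tang, N.~Dvornek, S.~Tatikonda and J.~Duncan. Momentum centering and asynchronous update for adaptive gradient methods. NeurIPS, 2021.
\bibitem{ij} S.~Ibragimov and A.~Jentzen. Unified convergence analysis for gradient descent optimization methods in the training of deep neural networks. arXiv:2607.04233, 2026.
\bibitem{mvn} F.~Patitucci and A.~Mokhtari. Adaptive optimization via momentum on variance-normalized gradients. arXiv:2602.10204, 2026.
\bibitem{hnw} E.~Hairer, S.~N{\o}rsett and G.~Wanner. \emph{Solving Ordinary Differential Equations I}. Springer, 1993.
\bibitem{sinkhorn} R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.} 35, 1964.
\bibitem{mo} A.~Marshall and I.~Olkin. Scaling of matrices to achieve specified row and column sums. \emph{Numer. Math.} 12, 1968.
\bibitem{mwe} C.~Ma, L.~Wu and W.~E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. arXiv:2009.06125, 2020.
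\bibitem{pgo} T.~Parshakova, R.~Gower and P.~Orenstein. Stochastic optimization methods through statistical whitening. arXiv:2610.24839, 2026.
\bibitem{mm} Y.~Malitsky and K.~Mishchenko. Adaptive gradient descent without descent. ICML, 2020.
\bibitem{rjs} A.~Rodomanov, X.~Jiang and S.~Stich. Universality of AdaGrad stepsizes for stochastic optimization: Inexact oracle, acceleration and variance reduction. NeurIPS, 2024.
\bibitem{bsp} M.~Bojovi\'c, S.~Salzo and M.~Pontil. AdaGrad-Diff: a corrected version of the adaptive gradient algorithm for composite optimization. arXiv:2602.13112, 2026.
\bibitem{central} J.~Cohen, A.~Damian, A.~Talwalkar, J.~Z.~Kolter and J.~Lee. Understanding optimization in deep learning with central flows. arXiv:2410.24206, 2024.
\bibitem{stewart} G.~W.~Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.} 112, 1989.
\bibitem{todd} M.~Todd. A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. \emph{Oper. Res.} 38, 1990.
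\end{thebibliography}

\newpage
\appendix
\section*{\LARGE Appendix}

\section{Basic inequalities for AdaBelief}

In this section $f$ is $L$-smooth and bounded below, and constants do not depend on $f$. The letter $\rho$ denotes a constant in $(0,1)$ that may be increased between occurrences. We write $\E_t$ for expectation given $g_1,\dots,g_t$. Note that these gradients determine $\theta_{t+1}$. Put
\begin{gather*}
q=\sqrt{\beta_2},\qquad e_t=g_t-m_t,\qquad b_t=\sqrt{s_t}+\epsilon'\sqrt{1-\beta_2^t},\qquad u_t=m_t/b_t,\\
\Delta_t=\theta_{t+1}-\theta_t,\qquad \Gamma_t=\nabla f(\theta_{t+1})-\nabla f(\theta_t),\qquad F_t=f(\theta_t)-\inf f,\\
M_t=\|m_t\|_1,\qquad P_t=\langle m_t,u_t\rangle=\textstyle\sum_ib_{t,i}u_{t,i}^2 .
\end{gather*}
Then $\Delta_t=-\alpha_t\chi_tu_t$, where $\chi_t=\sqrt{1-\beta_2^t}/(1-\beta_1^t)$ lies between $c_0:=\sqrt{1-\beta_2}$ and $1/(1-\beta_1)$. From \eqref{eq:alg},
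\begin{gather}
e_1=\beta_1g_1,\qquad e_{t+1}=\beta_1(e_t+\Gamma_t+\zeta_{t+1}-\zeta_t),\qquad m_{t+1}=m_t+e_{t+1}/\gamma,\label{eq:e}\\
qb_t\le b_{t+1}\le qb_t+|e_{t+1}|+\nu,\qquad b_t\ge c(|e_t|+\sqrt\epsilon+\epsilon').\label{eq:b}
\end{gather}
If $b_{t,i}=0$, then $e_{k,i}=0$ for all $k\le t$, so $m_{t,i}=0$. Thus $m_t=b_tu_t$ always holds. Combining \eqref{eq:e} and \eqref{eq:b} gives
\begin{equation}\label{eq:u}
|u_1|\le C,\qquad |u_{t+1}|\le\frac{|m_t|}{b_{t+1}}+C,\qquad \frac{|m_t|}{b_{t+1}}\le\frac{|u_t|}q .
\end{equation}
In particular, each $u_t$ and $\theta_t$ is bounded by a deterministic number. We repeatedly use $(x+y)^2\le(1+\delta)x^2+(1+1/\delta)y^2$.

\begin{lemma}\label{lem:basic}
Let $A_0=2/(1-\beta_1)$ and $Z_t=\|b_t\|_1+A_0\|e_t\|_1+2(1+A_0)\|\zeta_t\|_1$. Then $\|\nabla f(\theta_t)\|\le M_t+Z_t$ and $\E Z_1\le C(\|\nabla f(\theta_1)\|+\nu)$. Moreover,
\begin{align}
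F_{t+1}&\le F_t-c_0\alpha_tP_t+C\alpha_t\big(M_t+\|\zeta_t\|\|u_t\|+L\alpha_t\|u_t\|^2\big),\label{eq:descent}\\
\E_tZ_{t+1}&\le\rho Z_t+C\big(L\alpha_t\|u_t\|+\nu\big).\label{eq:Z}
\end{align}
\end{lemma}
\begin{proof}
The first two claims follow from $\nabla f(\theta_t)=m_t+e_t-\zeta_t$ and the definitions. Insert this identity into $F_{t+1}\le F_t+\langle\nabla f(\theta_t),\Delta_t\rangle+\frac L2\|\Delta_t\|^2$. Since $|u_t||e_t|\le C|m_t|$ by \eqref{eq:b}, we obtain \eqref{eq:descent}. Next, \eqref{eq:e} and \eqref{eq:b} give
\[
\E_tZ_{t+1}\le q\|b_t\|_1+(1+A_0)\big(\beta_1\|e_t\|_1+\|\zeta_t\|_1\big)+C(L\alpha_t\|u_t\|+\nu).
\]
As $(1+A_0)\beta_1\le A_0(1+\beta_1)/2$, this proves \eqref{eq:Z}.
\end{proof}

\begin{lemma}\label{lem:noise}
For each $t,i$ there is an event $E_{t,i}$, of probability at least $1-p$ given $g_1,\dots,g_t$, on which
\begin{equation}\label{eq:event}
b_{t+1,i}\ge c\nu,\qquad |\Gamma_{t,i}|\le Cb_{t+1,i}+|\zeta_{t,i}|.
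\end{equation}
Furthermore,
\begin{align}
\nu^2\,\E_t\|u_{t+1}\|^2&\le\rho^2\nu^2\|u_t\|^2+C(\|m_t\|^2+\nu^2),\label{eq:noise1}\\
\nu\,\E_t\|u_{t+1}\|^2&\le\rho^2\nu\|u_t\|^2+C(\E_tP_{t+1}+\nu).\label{eq:noise2}
\end{align}
\end{lemma}
\begin{proof}
The number $z=\Gamma_{t,i}+e_{t,i}-\zeta_{t,i}$ is determined by $g_1,\dots,g_t$, and $e_{t+1,i}=\beta_1(z+\zeta_{t+1,i})$. If $|z|\le2\sigma/\sqrt p$, the noise assumption gives $|z+\zeta_{t+1,i}|\ge a\sigma$ with conditional probability at least $1-p$. Otherwise, Chebyshev's inequality gives $|z+\zeta_{t+1,i}|\ge|z|/2$ with conditional probability at least $1-p$. In both cases $|e_{t+1,i}|\ge c(|z|+\sigma)$ on the event in question. Now \eqref{eq:event} follows from \eqref{eq:b}, which also gives $|e_{t,i}|\le Cb_{t+1,i}$.

On $E_{t,i}$, we have $\nu|u_{t+1,i}|\le C(|m_{t,i}|+\nu)$ by \eqref{eq:u}, and also $\nu u_{t+1,i}^2\le Cb_{t+1,i}u_{t+1,i}^2$. Off $E_{t,i}$, use $u_{t+1,i}^2\le(1+\delta)u_{t,i}^2/\beta_2+C$, with $\delta>0$ chosen so that $(1+\delta)p<\beta_2$. Taking expectations and summing over $i$ proves both inequalities.
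\end{proof}

\section{A speed limit and a drift inequality}\label{app:drift}

In Appendices~\ref{app:drift} and~\ref{app:convex}, $f$ is strongly convex and $\alpha_t$ is non-increasing. Dividing $f,\zeta_t,\epsilon'$ by $\mu$ and $\epsilon$ by $\mu^2$ does not change the iterates. We therefore take $\mu=1$ and $L=\kappa$, and write $\nu$ for $\nu/\mu$. Besides smoothness, we use only
\begin{equation}\label{eq:props}
\tfrac12D_t^2\le F_t\le\tfrac\kappa2D_t^2,\qquad D_t\le\|\nabla f(\theta_t)\|\le\kappa D_t,\qquad \langle\Gamma_t,\Delta_t\rangle\ge\|\Delta_t\|^2 .
\end{equation}

The first lemma provides a measure of size for which removing one large coordinate outweighs multiplying all the others by $1/q$.

\begin{lemma}\label{lem:gauge}
There are a constant $\varrho<\beta_2$ and a positively homogeneous function $N:\R^d\to[0,\infty)$, depending only on the $|x_i|$ and non-decreasing in each, with the following properties.
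\begin{enumerate}
\item[(i)] $c\|x\|\le N(x)\le C\|x\|$ and $N(x+y)\le N(x)+C\|y\|$.
\item[(ii)] Let $I$ be a set of coordinates with $\|x_I\|\ge\|x\|/(2\kappa)$. Let $x'$ be obtained from $x$ by setting a random set of coordinates to zero, where each $i\in I$ is included with probability at least $1-p$. Then $\E N(x')^2\le\varrho N(x)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $1-\beta_2\le(1-p)/(8\kappa^2)$, take the Euclidean norm. Indeed,
\[
\E\|x'\|^2\le\|x\|^2-(1-p)\|x_I\|^2\le(2\beta_2-1)\|x\|^2 .
\]
Otherwise, let $K=(1-p)/(\beta_2-p)>1$. Write $|x|_{(1)}\ge\dots\ge|x|_{(d)}$ for the ordered absolute values, and set
\[
N(x)=\max_{1\le j\le d}K^j\min\Big\{|x|_{(j)},\ \frac{\|x\|_\infty}{2\kappa\sqrt d}\Big\}.
\]
This function is homogeneous, monotone and $K^d$-Lipschitz in the maximum norm. Its first term gives the lower bound in (i).

For (ii), assume $x\ne0$, and put $n=\|x\|_\infty/(2\kappa\sqrt d)$ and $y=\min\{|x|,n\}$. Some $i\in I$ has $|x_i|\ge n$, so $y_i$ is a largest entry of $y$. If coordinate $i$ is set to zero, the $j$th largest entry of $\min\{|x'|,n\}$ is at most $y_{(j+1)}$, where $y_{(d+1)}=0$. Hence
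\[
N(x')\le\max_jK^jy_{(j+1)}\le N(x)/K .
\]
In every case $N(x')\le N(x)$. We may thus take $\varrho=p+(1-p)K^{-2}$, which is less than $p+(1-p)/K=\beta_2$.
\end{proof}

\begin{lemma}[Speed limit]\label{lem:speed}
There is a process $U_t$, determined by $g_1,\dots,g_t$, such that
\[
U_t\ge c\big(\alpha_t\|u_t\|^2+\|\zeta_t\|\|u_t\|\big),\qquad \E U_1\le C(\alpha_1+\nu),\qquad \E_tU_{t+1}\le\rho U_t+C(M_t+\alpha_t+\nu).
\]
\end{lemma}
\begin{proof}
Take $\rho$ from \eqref{eq:noise1} and choose $\delta>0$ with $(1+\delta)\rho<1$. Put $Y_t=(\nu+\delta\|\zeta_t\|)\|u_t\|$. By Cauchy--Schwarz and \eqref{eq:noise1},
\begin{equation}\label{eq:Y}
\E_tY_{t+1}\le(1+\delta)\nu\big(\E_t\|u_{t+1}\|^2\big)^{1/2}\le(1+\delta)\rho Y_t+C(M_t+\nu).
\end{equation}

Next, let $I=\{i:|\Gamma_{t,i}|\ge|\Delta_{t,i}|/2\}$. This set is determined by $g_1,\dots,g_t$. By \eqref{eq:props},
\[
\|\Delta_t\|^2\le\langle\Gamma_t,\Delta_t\rangle\le\tfrac12\|\Delta_t\|^2+\kappa\|\Delta_t\|\,\|(\Delta_t)_I\|,
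\]
so $\|(u_t)_I\|\ge\|u_t\|/(2\kappa)$. If $i\in I$ and $E_{t,i}$ occurs, then \eqref{eq:event} gives
\[
c\alpha_t|u_{t,i}|\le Cb_{t+1,i}+|\zeta_{t,i}| .
\]
Multiply this by $v=|m_{t,i}|/b_{t+1,i}$ and use $v\le|u_{t,i}|/q$. The result is $\alpha_tv^2\le C(M_t+Y_t)$.

Let $u_t'$ be $u_t$ with all these coordinates set to zero. By \eqref{eq:u} and Lemma~\ref{lem:gauge}(i),
\[
N(u_{t+1})\le N(u_t')/q+C\big(1+\sqrt{(M_t+Y_t)/\alpha_t}\,\big).
\]
Put $X_t=\alpha_tN(u_t)^2$. Square the last inequality, apply Lemma~\ref{lem:gauge}(ii), and use $\varrho/q^2<1$ and $\alpha_{t+1}\le\alpha_t$. This yields
\[
\E_tX_{t+1}\le\rho X_t+C(M_t+Y_t+\alpha_t).
\]
By \eqref{eq:Y}, the process $U_t=X_t+A_1Y_t$ has the required properties for a large enough constant $A_1$.
\end{proof}

By Lemmas~\ref{lem:basic} and~\ref{lem:speed}, we can now fix $\rho<1$ and $C_0\ge9/(4c_0)$ such that
\begin{equation}\label{eq:system}
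\begin{aligned}
F_{t+1}&\le F_t-c_0\alpha_tP_t+C_0\alpha_t(M_t+U_t),\\
\E_tZ_{t+1}&\le\rho Z_t+C_0(\sqrt{\alpha_tU_t}+\nu),\\
\E_tU_{t+1}&\le\rho U_t+C_0(M_t+\alpha_t+\nu).
\end{aligned}
\end{equation}
For each distance scale $\ell>0$, define
\begin{gather*}
\lambda_t(\ell)=\min\{\sqrt{\ell/\alpha_t},\ \ell/\nu\},\qquad h_t(\ell)=\alpha_t\lambda_t(\ell),\\
V_t(\ell)=F_t+h_t(\ell)\Big(A_2\lambda_t(\ell)Z_t+\frac{U_t}{C_0}\Big),\qquad W_t(\ell)=\sqrt{V_t(\ell)},
\end{gather*}
where $A_2=(C_0+1)/(1-\rho)$ and $\ell/0=\infty$. The coefficients
\[
h_t=\min\{\sqrt{\alpha_t\ell},\alpha_t\ell/\nu\},\qquad h_t\lambda_t=\min\{\ell,\alpha_t\ell^2/\nu^2\}
\]
are non-increasing in $t$ and non-decreasing in $\ell$. Hence $W_t(\ell)$ is non-decreasing in $\ell$. Also $D_t\le\sqrt2\,W_t(\ell)$.

\begin{lemma}[Drift]\label{lem:drift}
There are constants $C_1,C_2\ge1\ge c_2>0$ such that, whenever $\ell\ge C_1(\alpha_t+\nu)$,
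\begin{equation}\label{eq:drift}
\E_tV_{t+1}(\ell)\le V_t(\ell)-c_2h_t(\ell)\big(W_t(\ell)-C_2\ell\big).
\end{equation}
If $\ell\ge C_1(\alpha_1+\nu)$, then also $\E V_1(\ell)\le C_2^2(R+\ell)^2$.
\end{lemma}
\begin{proof}
We omit the index $t$ and the argument $\ell$. Put $\delta=(1-\rho)/(3C_0)$ and $C_1=(C_0/\delta)^2$. Then $\lambda\ge C_0/\delta\ge1$ and $h\le\ell$. Summing $c_0b_iu_i^2\ge3\lambda|m_i|-9\lambda^2b_i/(4c_0)$ over $i$ gives $c_0P\ge3\lambda M-C_0\lambda^2Z$. Since the coefficients in $V$ do not increase with time, \eqref{eq:system} implies
\begin{align*}
\frac{\E_tV_{t+1}-V_t}{h}\le{}&-3M+C_0\lambda Z+\frac{C_0}\lambda(M+U)\\
&-(C_0+1)\lambda Z+A_2C_0\lambda(\sqrt{\alpha U}+\nu)\\
&-3\delta U+M+\alpha+\nu .
\end{align*}
We have $\lambda\nu\le\ell$ and $A_2C_0\lambda\sqrt{\alpha U}\le A_2C_0\sqrt{\ell U}\le\delta U+C\ell$. The right side is therefore at most $-H+C\ell$, where $H=M+\lambda Z+\delta U$.

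By \eqref{eq:props} and Lemma~\ref{lem:basic}, $F\le C(M+Z)^2\le CH^2$. Also $V-F\le C\ell H$. Thus $V\le C(H+\ell)^2$, which gives $H\ge cW-\ell$ and proves \eqref{eq:drift}. Finally,
\[
\E V_1\le CR^2+C\ell(R+\nu)+C\ell(\alpha_1+\nu)\le C(R+\ell)^2,
\]
and we may enlarge $C_2$.
\end{proof}

\section{Convergence analysis in the convex case (Theorems~\ref{thm:time} and~\ref{thm:sched})}\label{app:convex}

\begin{lemma}\label{lem:length}
If $\alpha_1+\nu\le R$ and $S_t\le c\sqrt R$, then $\Lambda:=\E\sum_{k<t}\|\Delta_k\|\le R/8$.
\end{lemma}
\begin{proof}
For $k\le t$ we have $\E\|g_k\|\le\kappa(R+\Lambda)+\sigma$, and hence $\E M_k\le C(R+\Lambda)$. Lemma~\ref{lem:speed} gives $\E U_k\le C(R+\Lambda)$, so $\E\|\Delta_k\|\le C\sqrt{\alpha_k(R+\Lambda)}$. Summing over $k<t$ and taking $c$ small,
\[
\Lambda\le CS_t\sqrt{R+\Lambda}\le(R+\Lambda)/9 .
\]
Since $\Lambda$ is finite, the claim follows.
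\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
\emph{Upper bound.} We write $h(\ell)$ for $h_t(\ell)$. On the event $W_t(\ell)\ge2C_2\ell$, inequality \eqref{eq:drift} and concavity of the square root give
\begin{equation}\label{eq:Wdrift}
\E_tW_{t+1}(\ell)\le W_t(\ell)-c_2h(\ell)/4 .
\end{equation}
Assume $r\ge3C_1C_2(\alpha+\nu)$. Let $J$ be the least integer with $2^Jr/(3C_2)\ge R$, and put $\ell_j=2^{J-j}r/(3C_2)$ for $0\le j\le J$. Then $R\le\ell_0<2R$ and $J+1\le C\log(R/r)$. Define
\[
T_{-1}=1,\qquad T_j=\min\{t\ge T_{j-1}:W_t(\ell_j)\le2C_2\ell_j\}.
\]
We have $\E W_{T_{j-1}}(\ell_j)\le4C_2\ell_j$. For $j=0$ this follows from Lemma~\ref{lem:drift}, and for $j\ge1$ from monotonicity in $\ell$. Optional stopping in \eqref{eq:Wdrift} gives, by induction on $j$, that $T_j$ is almost surely finite and
\[
\E(T_j-T_{j-1})\le\frac{16C_2\ell_j}{c_2h(\ell_j)}\le C\big(\sqrt{\ell_j/\alpha}+\nu/\alpha\big).
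\]
Since $D_{T_J}\le2\sqrt2\,C_2\ell_J<r$, summing over $j$ proves the upper bound. For the long-run average, sum \eqref{eq:drift} over $t$ with $\ell=C_1(\alpha+\nu)$ and use $D_t\le\sqrt2\,W_t(\ell)$.

\emph{Lower bound.} Lemma~\ref{lem:length} and Markov's inequality give $\E\tau_r\ge c\sqrt{R/\alpha}$. Put $\Xi=\log(R/r)$. If $\nu/\alpha\le\Xi$, then $(\nu/\alpha)\Xi\le\log^2(R/\alpha)\le C\sqrt{R/\alpha}$, and we are done. We may therefore assume that $\omega=\alpha/\nu$ satisfies $\omega\Xi<1$.

With $\rho$ from \eqref{eq:noise1}, choose $\delta_0\in(0,1/2]$ such that $\max\{\beta_1,\rho^2\}<(1-\delta_0)^2$. Define
\[
\delta_t=\|\Delta_t\|/D_t,\qquad \tau'=\min\{t:D_t\le r\text{ or }\delta_t>\delta_0\}.
\]
On $\{t<\tau'\}$ we have $D_{t+1}\ge(1-\delta_0)D_t\ge\nu/2$. Set
\[
k_t=\E\big[\|m_t\|^2/D_t^2;\ t\le\tau'\big],\qquad k_t'=\E\big[\nu^2\|u_t\|^2/D_t^2;\ t\le\tau'\big].
\]
Convexity of the squared norm gives $\E_t\|m_{t+1}\|^2\le\beta_1\|m_t\|^2+C(D_{t+1}^2+\nu^2)$. Divide this inequality and \eqref{eq:noise1} by $D_{t+1}^2$, and take expectations on $\{t<\tau'\}$:
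\[
k_{t+1}\le\frac{\beta_1}{(1-\delta_0)^2}k_t+C,\qquad k'_{t+1}\le\frac{\rho^2}{(1-\delta_0)^2}k'_t+C(k_t+1).
\]
As $k_1,k_1'\le C$, both sequences are bounded by a constant. Hence $\E[\delta_t^2;\,t\le\tau']\le C\omega^2$ for all $t$.

Suppose that $\tau_r\le n$, so that $\tau'\le n$. Then either $\delta_{\tau'}>\delta_0$, or $\prod_{t<\tau'}(1-\delta_t)\le r/R$. In the second case $\sum_{t<\tau'}\delta_t\ge\Xi/2$. By Markov's inequality,
\[
\mathbb P(\tau_r\le n)\le Cn\omega^2+Cn\omega/\Xi\le Cn\omega/\Xi .
\]
Taking $n=c\,\Xi/\omega$ shows that $\E\tau_r\ge c(\nu/\alpha)\Xi$. The two lower bounds together give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sched}]
The run is now deterministic. Part (a) follows from Lemma~\ref{lem:length}. It implies necessity in (b), by choosing a distant start.

Put $c_3=c_2/(8C_2)$, and define a non-increasing sequence by
\begin{equation}\label{eq:envelope}
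\ell_1=R+C_1\alpha_1,\qquad \ell_{t+1}=\max\{\ell_t-c_3\sqrt{\alpha_t\ell_t},\ C_1\alpha_{t+1}\}.
\end{equation}
We claim that $W_t(\ell_t)\le2C_2\ell_t$ for all $t$. For $t=1$ this follows from Lemma~\ref{lem:drift}. Suppose it holds at time $t$, and write $\ell=\ell_t$ and $h=\sqrt{\alpha_t\ell}\le\ell$. The convex function $W\mapsto W^2-c_2h(W-C_2\ell)$ is at most $C_2^2\ell^2$ at $W=0$. At $W=2C_2\ell$ it equals $4C_2^2(\ell^2-2c_3h\ell)\ge3C_2^2\ell^2$. Hence \eqref{eq:drift} gives
\[
V_{t+1}(\ell_{t+1})\le V_{t+1}(\ell)\le4C_2^2(\ell^2-2c_3h\ell)\le4C_2^2(\ell-c_3h)^2\le4C_2^2\ell_{t+1}^2 .
\]
This proves the claim, so $D_t\le3C_2\ell_t$.

Whenever $\ell_{t+1}>C_1\alpha_{t+1}$, recursion \eqref{eq:envelope} gives
\begin{equation}\label{eq:sqrtdec}
\sqrt{\ell_{t+1}}\le\sqrt{\ell_t}-\tfrac12c_3\sqrt{\alpha_t}.
\end{equation}
If $\sum_t\sqrt{\alpha_t}=\infty$, it follows that $\ell_t=C_1\alpha_t$ infinitely often. Since $\ell_t$ is monotone and $\alpha_t\to0$, we get $\ell_t\to0$. This proves (b).

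For (c), let $t_*=\lceil2\sqrt{C_1}/c_3\rceil$. For $t\ge t_*$ we have $\alpha_{t+1}\ge(1-2/t)\alpha_t\ge(1-c_3/\sqrt{C_1})\alpha_t$. For such $t$, the equality $\ell_t=C_1\alpha_t$ therefore implies $\ell_{t+1}=C_1\alpha_{t+1}$. So if $t>t_*$ and $\ell_t>C_1\alpha_t$, then \eqref{eq:sqrtdec} holds at every step from $t_*$ to $t-1$. In that case
\[
S_t\le t_*\sqrt\alpha+2\sqrt{\ell_1}/c_3\le C\sqrt{R+\alpha}.
\]
The same bound is immediate for $t\le t_*$. Beyond this threshold, $\ell_t=C_1\alpha_t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
We use the following theorem \cite{stewart,todd}: if a real matrix $X$ has full column rank, then
\[
\chi_X:=\sup_B\|X(X^\top BX)^{-1}X^\top B\|<\infty,
\]
where $B$ ranges over positive definite diagonal matrices.

Let the columns of $X$ be an orthonormal basis of the row space of $A$, and put $\Pi=XX^\top$. Then $f(\theta)=f(\Pi\theta)$, and $f$ is $\mu_0$-strongly convex on the row space for some $\mu_0>0$. Since $m_t$ lies in the row space, $\Delta_t=BXy$ for some vector $y$ and some positive diagonal $B$. (Where $b_{t,i}=0$, take $B_{ii}=1$.) It follows that
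\[
\Delta_t=BX(X^\top BX)^{-1}X^\top\Pi\Delta_t,\qquad\text{so}\qquad\|\Delta_t\|\le\chi_X\|\Pi\Delta_t\|.
\]
Hence $\langle\Gamma_t,\Delta_t\rangle\ge\mu_0\|\Pi\Delta_t\|^2\ge\mu\|\Delta_t\|^2$ with $\mu=\mu_0/\chi_X^2\le\mu_0$. After division by $\mu$, all inequalities in \eqref{eq:props} hold, and the preceding proofs apply unchanged.
\end{proof}

\section{Separation over schedules (Theorem~\ref{thm:sep})}

\begin{proof}
Fix $t$, and run either optimizer on $f_0(\theta)=\frac{\mu+L}4\|\theta\|^2$ from $(x_1,0,\dots,0)$, where $x_1>0$. The iterates have the form $(x_k,0,\dots,0)$. The denominator of the first coordinate is positive from the first step onward, so each $x_k$ is real-analytic in $x_1\in(0,\infty)$.

By \eqref{eq:adam} or \eqref{eq:u}, the first $t$ steps are bounded independently of $x_1$. For large $x_1$ we therefore have $x_1>x_2>\dots>x_t>0$. Thus none of the analytic functions $x_t$ and $x_t-x_k$, $k<t$, vanishes identically. Choose $x_1\in(0,R]$ at which none of them vanishes.

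Let $\psi$ be smooth with $\psi(\theta_t)=1$, and with compact support avoiding $0,\theta_1,\dots,\theta_{t-1}$. Write $\theta^{(2)}$ for the second coordinate of $\theta$, and put
\[
f(\theta)=f_0(\theta)+\delta\,\theta^{(2)}\psi(\theta).
\]
For small $\delta>0$, this loss is $L$-smooth and $\mu$-strongly convex, with minimizer $0$. The iterates through $\theta_t$ are unchanged. At step $t$, the second coordinate receives its first nonzero gradient, equal to $\delta$. Adam moves it by $\alpha_t\chi_t(1-\beta_1)/\sqrt{1-\beta_2}$, and AdaBelief by $1/\beta_1$ times that amount. Both are at least $(1-\beta_1)\alpha_t$, which proves the first claim.

For (a), $\mathcal E_t(R)\le r$ forces $t\ge2$ and $\alpha\le r/(1-\beta_1)$. Then \eqref{eq:adam} gives $t\ge cR/r$ for Adam. For AdaBelief, apply Theorem~\ref{thm:sched}(c) with $\eta=0$ and $\alpha=cr$.

A global schedule for Adam has $\sum_t\alpha_t=\infty$ by \eqref{eq:adam}. A non-increasing global schedule for AdaBelief has $\sum_t\sqrt{\alpha_t}=\infty$ by Theorem~\ref{thm:sched}(a). Together with the first claim, this proves the lower bounds in (b) and (c). The upper bound in (c) is Theorem~\ref{thm:sched}(c) with $\eta=2$.
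\end{proof}

\section{Convergence analysis in the non-convex case (Theorem~\ref{thm:nonconvex})}

\begin{proof}
Let $\bar P,\bar M,\bar Z,\bar u$ be the averages over $t\le T$ of $\E P_t$, $\E M_t$, $\E Z_t$ and $\E\|u_t\|^2$. Summing \eqref{eq:noise2} gives
\begin{equation}\label{eq:ubar}
\nu\bar u\le C(\bar P+\nu).
\end{equation}
Summing \eqref{eq:descent} and applying Cauchy--Schwarz gives
\[
c_0\bar P\le G+C\big(\bar M+\nu\sqrt{\bar u}+L\alpha\bar u\big).
\]
For any $\delta>0$, we have $\nu\sqrt{\bar u}\le\delta\nu\bar u+\nu/(4\delta)$. If $\delta$ and $L\alpha/\nu\le1$ are small enough, \eqref{eq:ubar} lets us absorb the terms containing $\bar u$. With $Q=G+\bar M+\nu$, we obtain
\[
\bar P\le CQ,\qquad L\alpha\sqrt{\bar u}\le\sqrt{L\alpha}\,\sqrt{\nu\bar u}\le C\sqrt{L\alpha Q}.
\]
Smoothness and the lower bound on $f$ give $\|\nabla f(\theta_1)\|/T\le\sqrt{2LF_1}/T\le\sqrt{2L\alpha G}$. Summing \eqref{eq:Z} therefore yields
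\[
\bar Z\le C\big(\nu+\sqrt{L\alpha Q}\big).
\]
Since $M_t^2\le P_t\|b_t\|_1\le P_tZ_t$, another application of Cauchy--Schwarz gives
\begin{equation}\label{eq:Mbar}
\bar M^2\le\bar P\bar Z\le CQ\big(\nu+\sqrt{L\alpha Q}\big).
\end{equation}
If $\bar M\ge G+\nu$, then $Q\le2\bar M$, and \eqref{eq:Mbar} implies $\bar M\le C(\nu+L\alpha)\le C\nu$. So $Q\le C(G+\nu)$ in all cases. Substitute this into the bounds for $\bar M$ and $\bar Z$, and use $L\alpha\le\nu$:
\[
\bar M+\bar Z\le C\big(\nu+\sqrt{\nu G}+(L\alpha)^{1/4}G^{3/4}\big).
\]
The theorem follows from $\|\nabla f(\theta_t)\|\le M_t+Z_t$.
\end{proof}

\section{The limiting flow (Theorem~\ref{thm:flow})}

In this section constants may depend on $f$ and $\vartheta$, but not on $\alpha$. The algorithm commutes with reflections of coordinates. We may therefore assume that on $\Omega$ the gradient $g=\nabla f$ is positive, and that $H=\nabla^2f$ is entrywise non-negative with positive diagonal.

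\begin{lemma}\label{lem:map}
Equation \eqref{eq:scaling} has a unique positive solution $w(\theta)$, which is $C^1$ on $\Omega$. For positive vectors $x,y$, define
\[
x'=\beta_1\big(x+H(g/y)\big),\qquad y'=\sqrt{\beta_2y^2+(1-\beta_2)(x')^2},
\]
and let $\Phi_\theta$ map $\log(x,y)$ to $\log(x',y')$. Then $z^*(\theta)=\log(g/w,g/w)$ is a fixed point of $\Phi_\theta$. In the maximum norm, the Jacobian of $\Phi_\theta$ has norm at most $1$ everywhere, and that of $\Phi_\theta\circ\Phi_\theta$ has norm less than $1$ everywhere.
\end{lemma}
\begin{proof}
With $w=e^v$, equation \eqref{eq:scaling} is the stationarity condition for
\[
\frac\gamma2\sum_{i,j}H_{ij}e^{v_i+v_j}-\sum_ig_iv_i .
\]
This function is coercive and has a positive definite Hessian. Existence and uniqueness follow, and the implicit function theorem gives smoothness. At $x=y=g/w$ we have $H(g/y)=x/\gamma$. Since $\beta_1(1+1/\gamma)=1$, this is a fixed point.

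The Jacobian maps a tangent vector $(\phi,\psi)$ to $(\phi',\psi')$, where
\[
\phi_i'=k_i\phi_i-\sum_jK_{ij}\psi_j,\qquad \psi_i'=k_i'\psi_i+(1-k_i')\phi_i' .
\]
Here $k_i=\beta_1x_i/x_i'$, $K_{ij}=\beta_1H_{ij}g_j/(y_jx_i')$ and $k_i'=\beta_2y_i^2/(y_i')^2\in(0,1)$. The numbers $k_i,K_{ij}$ are non-negative, $K_{ii}>0$, and $k_i+\sum_jK_{ij}=1$. Thus the Jacobian has norm at most $1$.

Let $\|(\phi,\psi)\|_\infty\le1$. If $|\psi_i'|=1$, the second formula forces $\psi_i=\phi_i'=\pm1$, while the first forces $\psi_i=-\phi_i'$. This is impossible, so $\|\psi'\|_\infty<1$. Since $K_{ii}>0$ and $k_i'>0$, all components have modulus less than $1$ after a second application.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Put $h=\sqrt\alpha$, $x_t=-e_t/h$ and $y_t=\sqrt{s_t}/h$. Let $\bar H_t$ be the average of $H$ on the segment from $\theta_t$ to $\theta_{t+1}$. Then $m_t=g_t+hx_t$ and
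\begin{equation}\label{eq:scaled}
\Delta_t=-h\chi_t\frac{m_t}{y_t},\qquad x_{t+1}=\beta_1\Big(x_t+\chi_t\bar H_t\frac{m_t}{y_t}\Big),\qquad y_{t+1}^2=\beta_2y_t^2+(1-\beta_2)x_{t+1}^2 .
\end{equation}

\emph{The initial phase.} Let $t_0=\lceil\log h/\log q\rceil$, so that $qh<q^{t_0}\le h$. Since $x_1=-\beta_1g_1/h$, we have $y_t\ge q^{t-1}y_1\ge cq^t/h$. While the iterates remain in a fixed closed ball in $\Omega$ centered at $\theta_1$, we have $c\le m_t\le C$ and $\|\Delta_t\|\le Ch^2q^{-t}$. These bounds on the steps sum to $O(h)$ over $t\le t_0$. For small $h$, the iterates therefore stay in the ball up to time $t_0$, and $\theta_{t_0}=\theta_1+O(h)$.

For $t\le t_0$, unrolling \eqref{eq:scaled} gives
\[
x_t=-\beta_1^tg_1/h+\tilde x_t,\qquad \tilde x_t=\sum_{k<t}\beta_1^{t-k}\chi_k\bar H_k(m_k/y_k)\in[0,C]^d .
\]
Since $\beta_1<q$, it follows that
\[
y_t^2=(1-\beta_2)\sum_{k\le t}q^{2(t-k)}x_k^2\le C(q^{2t}/h^2+1).
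\]
Thus $y_{t_0-1}$ and $y_{t_0}$ lie in $[c,C]^d$. The last term of $\tilde x_{t_0}$ is at least $c$, because $H$ has positive diagonal. Also $\beta_1^{t_0}/h\le(\beta_1/q)^{t_0}\to0$. Hence $x_{t_0}\in[c,C]^d$ for small $h$. From time $t_0$ onward, $\chi_t=1+O(h)$.

\emph{Tracking the fixed point.} Let $\mathcal K\subset\Omega$ be a compact neighborhood of the curve $\vartheta$. Put $z_t=\log(x_t,y_t)$ and $\delta_t=\|z_t-z^*(\theta_t)\|_\infty$. The initial phase gives $\delta_{t_0}\le B$, with $B\ge1$ independent of $h$. By Lemma~\ref{lem:map} and compactness, there is $\varrho<1$ such that, for every $\theta\in\mathcal K$, the map $\Phi_\theta\circ\Phi_\theta$ is $\varrho$-Lipschitz on the ball of radius $B$ around $z^*(\theta)$.

Suppose that $t\ge t_0$, $\theta_t\in\mathcal K$ and $\delta_t\le B$. By \eqref{eq:scaled}, the next two steps have length $O(h)$, the vectors $x_{t+1},x_{t+2}$ are positive, and
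\[
z_{t+1}=\Phi_{\theta_t}(z_t)+O(h),\qquad z_{t+2}=\Phi_{\theta_t}(\Phi_{\theta_t}(z_t))+O(h).
\]
Since $z^*$ is $C^1$, we get $\delta_{t+1}\le\delta_t+Ch$ and $\delta_{t+2}\le\varrho\delta_t+Ch$. For small $h$ the last bound is at most $B$. By induction, until the iterates leave $\mathcal K$,
\[
\delta_t\le C\varrho^{(t-t_0)/2}+Ch,\qquad \theta_{t+1}=\theta_t-h\,w(\theta_t)+O\big(h(\delta_t+h)\big).
\]
This is Euler's method for $\dot\vartheta=-w(\vartheta)$, with perturbations that sum to $O(h)$ over $t\le T_0/h$. Up to time $t_0$, the distance from $\theta_t$ to $\vartheta(th)$ is $O(ht_0)=O(h\log(1/h))$. Since $w$ is Lipschitz on $\mathcal K$, the discrete Gr\"onwall inequality extends this bound to all $t\le T_0/h$ up to the first exit from $\mathcal K$. For small $h$, the bound itself rules out such an exit.
\end{proof}

\end{document}
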